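# Multi-Objective Generalized Linear Bandits with Private Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multi-objective generalized linear bandits in which each of the $m$ objectives belongs to a different person. The pulled arms must be $(\epsilon,\delta)$-differentially private with respect to the whole reward stream of any one objective, and the objectives may disagree arbitrarily. We assume bounded rewards, links whose slopes are bounded away from zero, a known horizon $T$, and $\epsilon\le1$. For at most $N$ arms per round in $\mathbb R^d$, we show that $\tilde O(d\log N/\epsilon)$ objectives suffice for a private algorithm to attain $\tilde O(d\sqrt T)$ Pareto regret. The algorithm cuts a public convex body whenever almost all objectives agree on an improvement. Conversely, if $m\le\lfloor d/2\rfloor/\epsilon$ and $\delta\le1/(100m)$, every private learner has regret linear in $T$ on some instance with at most $d$ arms. For a fixed arm set and enough objectives, we also give a private algorithm that spends any prescribed fraction (below one) of the rounds treating evenly all arms that remain optimal after the deletion of any $k=\tilde O(\sqrt d\log^2N/\epsilon)$ objectives. For the same range of $\delta$, $k$ must be $\tilde\Omega(\sqrt d/\epsilon)$. Both thresholds are tight up to logarithmic factors when $d\le N\le\mathrm{poly}(d,T)$.

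## 1 Introduction

In multi-objective bandits [Drugan and Nowé, 2013], pulling an arm yields a vector of rewards. The learner has two goals: to keep its Pareto regret small, and to be fair by playing the Pareto optimal arms evenly. Lu et al. [2019] introduced multi-objective generalized linear bandits (MOGLB), where arms are vectors in $\mathbb R^d$ and every objective follows its own generalized linear model. Their algorithm has $\tilde O(d\sqrt T)$ Pareto regret, and they left a guarantee of fairness open.

The objectives are often people. One decision, such as a shared recommendation or a public policy, is made for a group, and each member reports how well it served them [Hossain et al., 2021]. Everyone sees the decisions, so the decisions can expose the reports. The usual routes to low Pareto regret do not prevent this. Following one objective reveals its favorite arm, a weighted sum can be tipped by one objective, and sampling the Pareto front exposes arms that only one objective supports.

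We therefore ask how much of the two goals survives when no objective may noticeably influence the learner. Formally, replacing all the rewards of one objective must leave the law of the whole arm sequence almost unchanged, in the sense of differential privacy.

This requirement is severe. Waiting does not weaken it, since one person contributes to every round, and it forces regret $\Omega(T/m)$ for the average reward. Pareto regret leaves more room, because many arms can be correct. However, cyclic preferences can make every arm lose to another arm for all but about $m/d$ objectives. A single private choice may then need about $d/\epsilon$ objectives. A bandit algorithm may have to revise its choice about $d$ times, so a direct use of composition suggests $d^{3/2}/\epsilon$.

We show that the revisions cost only logarithmic factors. Our results hold under the boundedness assumptions of Lu et al. [2019], for a known horizon and $\epsilon\le1$.

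- **Regret.** With at most $N$ arms per round, which may change adaptively, $\tilde O(d\log N/\epsilon)$ objectives suffice. Up to an additive constant, the Pareto regret is then at most twice the non-private bound of Lu et al. [2019] (Theorems 1 and 2). With at most $\lfloor d/2\rfloor/\epsilon$ objectives and $\delta\le1/(100m)$, linear regret is unavoidable (Theorem 3).
- **Fairness.** On a fixed arm set, a similar number of objectives allows a private learner to be fair to all arms that remain optimal after any $\tilde O(\sqrt d\log^2N/\epsilon)$ objectives are deleted. The guarantee covers all but a chosen fraction of exploration rounds (Theorem 4). For $\delta\le1/(100m)$, the order $\sqrt d/\epsilon$ is necessary up to logarithmic factors (Theorem 5).

When $d\le N\le\mathrm{poly}(d,T)$, these results locate both thresholds up to logarithmic factors. We know of no earlier Pareto regret guarantee under this form of privacy.

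## 2 Related Work

We discuss three lines of research and identify the ideas that we borrow.

### 2.1 Multi-Objective Bandits

We take the model and the estimator from Lu et al. [2019]. Xu and Klabjan [2023] observed that optimizing one objective already gives low Pareto regret, and Guan and Xu [2026] related this regret to the easiest objective. Ann and Oh [2026] and Xu [2026] proved non-private fairness guarantees, for linear bandits with good arms and for unstructured bandits respectively. These works do not limit the influence of an objective.

### 2.2 Private Bandits and Private Selection

Shariff and Sheffet [2018] protect the data of one round of a linear bandit. Huang et al. [2023] protect all the data of a user, but their users share one parameter. Private multi-objective optimization [Farias et al., 2024; Hou et al., 2026] is offline and protects a record on which the objectives depend, rather than an entire objective.

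The closest static problem is to find privately a point in the convex hull of given vectors. Beimel et al. [2019] and Afzali et al. [2026] use about $d^{2.5}$ vectors from a grid, with a very mild dependence on its size; see also Nissim et al. [2025]. Kaplan et al. [2025] solve the problem efficiently by an ellipsoid method with private separating hyperplanes. Our first algorithm shares that outline, but it never needs a point of the hull and pays no composition cost for its cuts. Cutting with a suggested improvement also appears in contextual recommendation [Gollapudi et al., 2021]. The connection between dimension and supermajority cycles is classical [Greenberg, 1979].

### 2.3 Privacy Accounting

We use the exponential mechanism [McSherry and Talwar, 2007] and retire the participants affected by its outcome. The analysis of this step, Lemma 3, adapts the set cover argument of Gupta et al. [2010], which was developed further by Kaplan et al. [2021] and Cohen and Lyu [2023]. Lemma 2 is a variant of the relative-error mechanism of Ghazi et al. [2025]. We prove both in the form needed here and do not claim them as new. Theorem 5 follows the fingerprinting method of Bun et al. [2014].

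## 3 MOGLB with Private Objectives

After fixing notation and the model, we describe two algorithms and state their guarantees together with lower bounds.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $\mathcal B_r$ for the centered ball of radius $r$. The symbols $\tilde O$ and $\tilde\Omega$ hide the constants of Assumptions 1 and 2 and polylogarithmic factors in $d,m,T,1/\epsilon,1/\delta,1/\beta$, where $\beta$ is a failure probability. Throughout, $T,N\ge2$, $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1)$. Ties are broken by a fixed rule.

### 3.2 Learning Model

#### Problem Formulation

In round $t\in[T]$ the learner receives a public set $\mathcal X_t\subset\mathbb R^d$ of at most $N$ arms, which may depend on the arms pulled earlier. It pulls $x_t\in\mathcal X_t$ and observes $y_t\in\mathbb R^m$. Given the past and $x_t$, the mean of $y_t^i$ is $\mu_i(\theta_i^\top x_t)$. The links $\mu_i$ are known, the coefficients $\theta_i$ are unknown, and the components of $y_t$ may be correlated.

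**Assumption 1.** All arms lie in $\mathcal B_1$, all $\theta_i$ lie in $\mathcal B_D$, and $|y_t^i|\le R$.

**Assumption 2.** On $[-D,D]$, each $\mu_i$ is continuously differentiable, with $0<\kappa\le\mu_i'\le L$ and $|\mu_i|\le U$.

Privacy must hold whether or not the model is correct. A *reward rule* for objective $i$ is any map from histories $(x_1,\dots,x_t)$ to reports $y_t^i\in[-R,R]$.

**Definition 1 (Objective privacy).** A learner is $(\epsilon,\delta)$-private if the following holds for every rule generating the arm sets. For any two tuples of reward rules that differ in one objective, the resulting laws $\mathbb P,\mathbb P'$ of $(x_1,\dots,x_T)$ satisfy $\mathbb P(F)\le e^\epsilon\mathbb P'(F)+\delta$ for all events $F$.

If the tuples differ in $r$ objectives and $\phi$ is a $[0,1]$-valued function of the arms, iterating the definition gives
$$\mathbb E'\phi\ge e^{-r\epsilon}\,\mathbb E\phi-r\delta. \tag{1}$$

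Our lower bounds use *logit instances*. These have $D=1$, $\mu_i(s)=1/(1+e^{-s})$, and $y_t^i=\mathbf 1\{\upsilon_{t,i}\le\mu_i(\theta_i^\top x_t)\}$ for independent uniform variables $\upsilon_{t,i}$ on $[0,1]$. One may take $\kappa=1/6$. By conditioning on the $\upsilon_{t,i}$, inequality (1) applies to two logit instances that differ in $r$ coefficient vectors.

#### Performance Metric

**Definition 2 (Pareto regret).** For $0\le k<m$ and $x\in\mathcal X_t$, let
$$\Delta_kx=\max_{x'\in\mathcal X_t}\ \max_{I\subseteq[m],\,|I|=m-k}\ \min_{i\in I}\big(\mu_i(\theta_i^\top x')-\mu_i(\theta_i^\top x)\big),$$
and let $PR_k(T)=\sum_{t=1}^T\Delta_kx_t$.

The case $k=0$ gives the usual Pareto suboptimality gap and the usual Pareto regret $PR(T)$. Larger $k$ gives a stricter metric, in which an improvement counts even if $k$ objectives oppose it.

**Definition 3 (Robust front).** For a fixed arm set $\mathcal X$, the set $\mathcal O_k^*$ consists of the arms $x$ such that, for every $x'\in\mathcal X$, more than $k$ objectives satisfy $\theta_i^\top x\ge\theta_i^\top x'$.

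For $k<m$, these are exactly the arms with $\Delta_kx=0$. The set $\mathcal O_0^*$ contains the Pareto front.

### 3.3 Algorithms

Both algorithms use the online Newton step of Lu et al. [2019]. Let $\lambda=\max(1,\kappa/2)$, $Z_1=\lambda I_d$ and $\hat\theta_{1,i}=0$. After round $t$, set $Z_{t+1}=Z_t+\frac\kappa2x_tx_t^\top$ and
$$\hat\theta_{t+1,i}=\arg\min_{\theta\in\mathcal B_D}\ \tfrac12\|\theta-\hat\theta_{t,i}\|_{Z_{t+1}}^2+\big(\mu_i(\hat\theta_{t,i}^\top x_t)-y_t^i\big)\theta^\top x_t. \tag{2}$$
The estimate $\hat\theta_{t,i}$ depends only on the pulled arms and the reports of objective $i$. Define
$$\Gamma=\frac{4d}\kappa\ln\Big(1+\frac{\kappa T}{2\lambda d}\Big),$$
$$\gamma=\frac{16(R+U)^2}\kappa\ln\Big(\frac{2m}\beta\sqrt{1+4D^2T}\Big)+\frac{(R+U)^2\Gamma}2+\lambda D^2+\frac\kappa2,$$
and the width $b_t(x)=\sqrt\gamma\,\|x\|_{Z_t^{-1}}$.

**Lemma 1** ([Lu et al., 2019], Theorem 1 and Corollary 1; [Abbasi-Yadkori et al., 2011], Lemma 11). *Under Assumptions 1 and 2, for any learner, with probability at least $1-\beta/2$,*
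$$|(\hat\theta_{t,i}-\theta_i)^\top x|\le b_t(x)\quad\text{for all } i\in[m],\ t\in[T],\ x\in\mathbb R^d. \tag{3}$$
*Moreover, $\sum_{t=1}^Tb_t(x_t)^2\le\gamma\Gamma$ always holds.*

#### Learning by Cuts

The first algorithm, MOGLB-Cut, keeps a public convex body $\mathcal P$ and a hidden set of active objectives. It aims to keep the coefficients of all active objectives inside $\mathcal P$. Its parameters are
$$\alpha=\frac DT,\qquad M=\lceil4d\ln(1+T)\rceil,\qquad\rho=\frac\beta{4(T+M)},\qquad\eta=\eta(\epsilon,\delta):=\frac\epsilon{6+4\ln(3/\delta)}.$$

The learner proposes an arm $x$ that is optimistic for the centroid of $\mathcal P$. An active objective $i$ *defends* $x$ against another arm $x'$ if
$$\hat\theta_{t,i}^\top(x'-x)\le3b_t(x)-b_t(x')+2\alpha. \tag{4}$$
Let $n(x')$ be the number of defenders. A *vote* draws an outcome $o$, which is either "pull" or an arm $x'\in\mathcal X_t\setminus\{x\}$, with
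$$\Pr(o=\text{pull})\propto\rho e^{-\eta k},\qquad\Pr(o=x')\propto e^{-\eta n(x')}. \tag{5}$$

**Algorithm 1: MOGLB-Cut**

1. Set $\mathcal P=\mathcal B_{D+\alpha}$ and make all objectives active. Perform Steps 2–5 in each round $t$.
2. Let $z$ be the centroid of $\mathcal P$. Propose the arm $x\in\mathcal X_t$ that maximizes $z^\top x+2b_t(x)$.
3. If $M$ cuts have been made in total, set $o=\text{pull}$. Otherwise draw $o$ by (5).
4. If $o$ is an arm $x'$, make the cut $\mathcal P\leftarrow\{\theta\in\mathcal P:(\theta-z)^\top(x'-x)\ge0\}$. Permanently retire the objectives that defended $x$ against $x'$, and return to Step 2.
5. Pull $x_t=x$ and update the estimates by (2).

Retired objectives stop voting, but they still count in the regret.

A vote takes $O(mNd+Nd^2)$ arithmetic operations once $Z_t^{-1}$ is available. The only property of $z$ that we use is that each halfspace with $z$ on its boundary contains at most $3/4$ of the volume of $\mathcal P$. The centroid has this property [Grünbaum, 1960], and such a point can be found in randomized polynomial time [Bertsimas and Vempala, 2004].

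#### Playing the Robust Front Evenly

MOGLB-Cut may settle on a single good arm. To be fair, a learner must test every arm, and it cannot afford to retire objectives after each test. We use the following tool instead.

**Lemma 2.** *Let $\mathcal U$ be a public finite set with $1+\ln|\mathcal U|\le\Lambda$, and let $\mathcal H$ be a public list of at most $H$ subsets of $\mathcal U$. For records $u_1,\dots,u_m\in\mathcal U$ with $m\ge2$, let $n(h)=|\{i:u_i\in h\}|$. Let $\zeta\in(0,1/4]$ and $\epsilon_0,\delta_0,\beta_0\in(0,1)$. There is an $(\epsilon_0,\delta_0)$-differentially private mechanism whose output satisfies, with probability at least $1-\beta_0$,*
$$e^{-2\zeta}\tilde n(h)-E\le n(h)\le e^{2\zeta}\tilde n(h)+E\quad\text{for all }h\in\mathcal H. \tag{6}$$
*Here $E$, given in (12), is at most $\sqrt\Lambda/(\zeta\epsilon_0)$ times a polylogarithmic factor in the parameters.*

The second algorithm, MOGLB-Even, works on a fixed arm set $\mathcal X$ and eliminates arms in at most $J=\lceil\log_2T\rceil$ phases. Let $\omega_j=D2^{-j}$. At the end of phase $j$, each objective stores its current estimate as $\hat\theta_i^{(j)}$. If $\mathcal O_j$ is the set of arms surviving in phase $j$, we consider the counts
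$$n_j(x,x',l)=\Big|\Big\{i:\ x^\top\hat\theta_i^{(j)}+\omega_j\ge x'^\top\hat\theta_i^{(l)}-\omega_l\Big\}\Big|,\qquad x\in\mathcal O_j,\ l\le j,\ x'\in\mathcal O_l. \tag{7}$$

These counts involve at most $H=N^2J$ public affine inequalities in at most $dJ$ variables. The record of an objective lists the inequalities that it satisfies. By the standard bound for hyperplane arrangements, at most $(H+1)^{dJ}$ records are possible. We apply Lemma 2 with
$$\Lambda=1+dJ\ln(H+1),\qquad\zeta=\frac1{4J},\qquad\epsilon_0=\frac\epsilon{2J},\qquad\delta_0=\frac\delta{2J},\qquad\beta_0=\frac\beta J.$$

The elimination thresholds increase from phase to phase:
$$k_0=0,\qquad\tau_j=e^{2\zeta}(k_{j-1}+E),\qquad k_j=e^{2\zeta}\tau_j+E. \tag{8}$$
The increase matters because a Pareto optimal arm with few supporters may be eliminated, after which it is no longer explored. The arms that it dominates must still be removed.

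**Algorithm 2: MOGLB-Even**

1. Set $j=1$ and $\mathcal O_1=\mathcal X$, and fix a cyclic order on $\mathcal X$. Divide the rounds into blocks of length $q$. Perform Steps 2–5 in each block, with $t$ its first round, and update (2) after every pull.
2. While $j\le J$, $\mathcal O_j\neq\emptyset$ and $\max_{x\in\mathcal O_j}b_t(x)\le\omega_j$, end the phase as follows. Estimate the counts (7) by Lemma 2. Form $\mathcal O_{j+1}$ by removing each $x$ for which some $\tilde n_j(x,x',l)\le\tau_j$. Increase $j$ by one.
3. If $\mathcal O_j=\emptyset$, run Algorithm 1 for all remaining rounds, with the current estimates, $k=0$ and privacy parameters $(\epsilon/2,\delta/2)$.
4. In the first round of the block, pull the arm of $\mathcal O_j$ with the largest width.
5. In each other round, called a *cyclic round*, pull the next arm of $\mathcal O_j$ in the cyclic order, continuing from the previous cyclic round.

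The mechanism of Lemma 2 enumerates $\mathcal U$, so this algorithm takes time exponential in $d$.

### 3.4 Theoretical Guarantees

The privacy of the first algorithm needs no assumption on the rewards or on $m$.

**Theorem 1.** *MOGLB-Cut is $(\epsilon,\delta)$-private.*

Its regret is small as soon as there are enough objectives.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $|\mathcal X_t|\le N$ for all $t$, and that*
$$m>M\Big(k+\frac1\eta\ln\frac N{\rho^2}\Big). \tag{9}$$
*Then, with probability at least $1-\beta$, MOGLB-Cut satisfies*
$$PR(T)\le PR_k(T)\le4L\sqrt{\gamma\Gamma T}+2LD=\tilde O(d\sqrt T).$$

**Remark.** For $k=0$, the right side of (9) is
$$O\Big(\frac d\epsilon\,\log T\,\log\frac3\delta\,\log\frac{NdT}\beta\Big).$$
In our notation, the non-private bound of Lu et al. [2019] is $2L\sqrt{\gamma\Gamma T}$. Once $m$ exceeds twice the threshold for $k=0$, we may take $k=\lfloor m/(2M)\rfloor$. The bound then also covers improvements opposed by a fraction of order $1/(d\log T)$ of the objectives.

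**Corollary 1.** *Under Assumptions 1 and 2, for arbitrary compact arm sets, $\tilde O(d^2/\epsilon)$ objectives suffice for an $(\epsilon,\delta)$-private learner to have $PR(T)=\tilde O(d\sqrt T)$ with probability at least $1-\beta$.*

The next theorem shows that the factor $d/\epsilon$ in (9) is necessary.

**Theorem 3.** *Let $d\ge4$ and $g=\lfloor d/2\rfloor$. There is a fixed set of $2g$ arms on which every $(\epsilon,\delta)$-private learner has a logit instance with*
$$\mathbb E[PR(T)]\ge\frac T{12d^{3/2}}\Big(e^{-\epsilon\lceil m/g\rceil}-m\delta\Big).$$
*If $m\le g/\epsilon$ and $\delta\le1/(100m)$, then on this instance $PR(T)\ge T/(240d^{3/2})$ with probability at least $1/40$.*

**Remark.** Some restriction on $\delta$ is needed, since following one uniformly chosen objective is $(0,1/m)$-private.

Theorem 2 has no analogue for the average reward. Take the arms $\pm1\in\mathbb R$, an odd $m$, and two logit instances with $\theta_i\in\{\pm1\}$ that differ in one objective and have opposite majorities. By (1), the expected fractions of wrong pulls in the two instances sum to at least $e^{-\epsilon}-\delta$. Each wrong pull loses $\tanh(1/2)/m$ in average reward. For $\delta\le1/10$, that regret is therefore $\Omega(T/m)$.

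We turn to fairness.

**Theorem 4.** *MOGLB-Even is $(\epsilon,\delta)$-private. Suppose that Assumptions 1 and 2 hold, that the arm set is fixed with $|\mathcal X|\le N$, and that $2\le q\le T$. Suppose also that (9) holds with $k=0$ and $\eta=\eta(\epsilon/2,\delta/2)$. Let*
$$k^*=\lceil6JE\rceil=\tilde O(\sqrt d\log^2N/\epsilon).$$
*With probability at least $1-2\beta$, both of the following hold.*

1. *$PR(T)\le16L\sqrt{q\gamma\Gamma T}+6LD=\tilde O(d\sqrt{qT})$.*
2. *In the cyclic rounds, no arm is pulled more than once more than any arm of $\mathcal O^*_{k^*}$. In particular, each arm of $\mathcal O^*_{k^*}$ is pulled at least $(T-\lceil T/q\rceil)/N-1$ times.*

Finally, a substantially smaller $k$ is impossible, even under a much weaker notion of fairness.

**Theorem 5.** *There are constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $m\ge\sqrt d/\epsilon$, $\delta\le1/(100m)$, $k\le c\sqrt{d/\ln d}/\epsilon$ and $v>0$. Let the arms be the standard basis of $\mathbb R^d$. No $(\epsilon,\delta)$-private learner can achieve, with probability at least $1/2$ on every logit instance, both of the following:*

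1. *every arm of $\mathcal O_k^*$ is pulled at least $v$ times;*
2. *$PR(T)<v/(6\sqrt d)$.*

**Remark.** Take $v=T/(4d)$ and $q=2$, and let $T$ be large enough that the regret bound of Theorem 4 is below $v/(6\sqrt d)$. Then MOGLB-Even achieves both properties for $k=k^*$. Thus the threshold for $k$ is $\sqrt d/\epsilon$ up to logarithmic factors.

## 4 Analysis

We prove the theorems in the order stated.

### 4.1 Proof of Theorem 1

The following lemma bounds the privacy loss of many selections independently of their number.

**Lemma 3.** *Consider a process with a bounded number of steps. At each step, the earlier outcomes determine a finite set of options and weights $\pi(o)>0$. Each participant $i$ has scores $c_i(o)\in[-1,1]$, determined by its own data and the earlier outcomes. The outcome is drawn with probability proportional to $\pi(o)\exp(\eta\sum_ic_i(o))$. Suppose that, once an outcome with $c_i(o)\ne0$ is drawn, all later scores of participant $i$ vanish. If $\eta=\eta(\epsilon,\delta)$, the sequence of outcomes is $(\epsilon,\delta)$-differentially private under replacement of one participant's data.*

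*Proof.* Fix $i$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the process with and without the scores of $i$, in either order. At step $s$, let $A_s=\{o:c_i(o)\neq0\}$, and let $p_s$ be the conditional $\mathbb P$-probability of $A_s$.

Given the earlier outcomes, $\mathbb P'$ is obtained by multiplying $\mathbb P$ by $e^{\pm\eta c_i(o)}$ and normalizing. Since $\eta\le1$, the normalizer is at most $1+(e^\eta-1)p_s\le e^{2\eta p_s}$. At most one step has $o_s\in A_s$. Hence every sequence of outcomes satisfies
$$\frac{\mathbb P(o_1,o_2,\dots)}{\mathbb P'(o_1,o_2,\dots)}\le\exp\Big(\eta+2\eta\sum_sp_s\Big). \tag{10}$$

Since $(1-p)e^p\le1$, the process
$$Y_s=\mathbf 1\{o_r\notin A_r\text{ for all }r\le s\}\exp\Big(\sum_{r\le s}p_r\Big)$$
is a nonnegative $\mathbb P$-supermartingale with $Y_0=1$. Suppose that the running sum of the $p_r$ first exceeds $1+\ln(3/\delta)$ at step $s$. Then $p_s>0$, so $o_r\notin A_r$ for all $r<s$, and therefore $Y_{s-1}>3/\delta$. By Ville's inequality, this has probability at most $\delta/3$. Otherwise the right side of (10) is at most $e^{\epsilon/2}$. Thus
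$$\mathbb P(F)\le e^{\epsilon/2}\mathbb P'(F)+\delta/3$$
for every event $F$.

A replacement is a removal followed by an insertion. Applying the last inequality twice gives the factor $e^\epsilon$ and the additive term $(1+e^{\epsilon/2})\delta/3\le\delta$. ∎

Now fix the reward rules and the rule for the arm sets. Algorithm 1 holds at most $T+M$ votes. The outcomes of the earlier votes determine the pulled arms, $\mathcal X_t$, $Z_t$, $\mathcal P$ and the current proposal. Together with the reward rule of objective $i$, they also determine $\hat\theta_{t,i}$ and whether $i$ is active.

Set $\pi(\text{pull})=\rho e^{-\eta k}$ and $\pi(x')=1$. Let $c_i(x')=-1$ if $i$ is active and defends against $x'$, and let all other scores be zero. This gives the distribution (5), and an outcome with a nonzero score retires $i$. By Lemma 3 the outcomes are private. The arms are a function of the outcomes, so they are private too. ∎

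### 4.2 Proof of Theorem 2

Let $K=k+\eta^{-1}\ln(N/\rho^2)$. A vote can fail in two ways.

- It returns "pull" although $n(x')\le k$ for some $x'$. The conditional probability is at most $\rho e^{-\eta k}/e^{-\eta k}=\rho$.
- It returns an arm with $n(x')>K$. The conditional probability is at most $Ne^{-\eta K}/(\rho e^{-\eta k})=\rho$.

Some vote therefore fails with probability at most $2\rho(T+M)=\beta/2$. From now on, assume that no vote fails and that (3) holds.

We first show that $\mathcal P$ contains $\theta_i+\mathcal B_\alpha$ for every active $i$. This is true initially. Suppose that $i$ stays active after a cut with proposal $x$ and outcome $x'$. Then (4) fails for $i$, and (3) gives
$$\theta_i^\top(x'-x)>2b_t(x)-2b_t(x')+2\alpha\ge z^\top(x'-x)+2\alpha,$$
where the last inequality follows from the choice of $x$. Since $\|x'-x\|\le2$, the cut keeps all of $\theta_i+\mathcal B_\alpha$.

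Next we show that fewer than $M$ cuts occur over the entire horizon. After $M$ cuts, at most $MK<m$ objectives would have retired, so $\mathcal P$ would contain a ball of radius $\alpha$. Each cut keeps at most $3/4$ of the volume. This would give
$$(1+T)^{-d}=\frac{\mathrm{vol}(\mathcal B_\alpha)}{\mathrm{vol}(\mathcal B_{D+\alpha})}\le(3/4)^M<e^{-M/4}\le(1+T)^{-d},$$
a contradiction.

Consequently every pull is the outcome of a vote. For each $x'\ne x_t$, more than $k$ objectives defend $x_t$ against $x'$. By (3) and (4), each of them satisfies
$$\theta_i^\top(x'-x_t)\le4b_t(x_t)+2\alpha.$$
Every set of $m-k$ objectives contains one of these defenders. The links are increasing and $L$-Lipschitz, so $\Delta_kx_t\le L(4b_t(x_t)+2\alpha)$. By the Cauchy–Schwarz inequality and Lemma 1,
$$PR_k(T)\le4L\sqrt{T\sum_tb_t(x_t)^2}+2L\alpha T\le4L\sqrt{\gamma\Gamma T}+2LD.\qquad∎$$

For Corollary 1, run the algorithm on a $1/T$-net of each $\mathcal X_t$. Such a net can be chosen with at most $(1+2T)^d$ arms, and passing from the net to $\mathcal X_t$ adds at most $LD/T$ to each gap. ∎

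### 4.3 Proof of Theorem 3

We build a preference cycle in which each arm is protected from domination by a single small group.

Index $2g$ standard basis vectors by pairs $(j,s)\in\mathbb Z_g\times\{\pm1\}$, and take them as the arms. Split the objectives into $g$ groups, possibly empty, of sizes $r_j\le r:=\lceil m/g\rceil$. For $\sigma\in\{\pm1\}^g$, give each member of group $l$ the coefficient vector whose $(j,s)$ entry is $d^{-3/2}$ times
$$\begin{cases}g-((j-l)\bmod g)&\text{if }j\ne l,\\ g&\text{if }(j,s)=(l,\sigma_l),\\ 0&\text{if }(j,s)=(l,-\sigma_l).\end{cases}$$
This vector has norm at most $d^{-3/2}g\sqrt{2g}\le1$, and it depends on $\sigma$ only through $\sigma_l$.

Every group values $(j-1,\sigma_{j-1})$ exactly one unit above $(j,-\sigma_j)$. For group $j$ the two values are $1$ and $0$. For group $j-1$ they are $g$ and $g-1$. For every other group they are consecutive values in the first case. Hence each arm $(j,-\sigma_j)$, which we call *bad*, has gap at least $1/(6d^{3/2})$.

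Let $f_\sigma(j,s)$ be the expected fraction of rounds spent on $(j,s)$ under $\sigma$. Let $\sigma^j$ be $\sigma$ with entry $j$ flipped. By (1),
$$f_\sigma(j,-\sigma_j)\ge e^{-r\epsilon}f_{\sigma^j}(j,-\sigma_j)-r_j\delta.$$
The arm $(j,-\sigma_j)$ is not bad under $\sigma^j$. Let $B$ be the expected fraction of bad pulls, averaged over a uniform $\sigma$. Summing over $j$ and averaging over $\sigma$ gives
$$B\ge e^{-r\epsilon}(1-B)-m\delta.$$
Since $B\ge0$, it follows that $B\ge(e^{-r\epsilon}-m\delta)/2$. Some $\sigma$ attains at least this average, which proves the first claim.

If $m\le g/\epsilon$, then $r\epsilon\le2$. With $m\delta\le1/100$, the expected fraction of bad pulls exceeds $1/20$. This fraction lies in $[0,1]$, so it is at least $1/40$ with probability at least $1/40$. ∎

### 4.4 Proof of Theorem 4

We begin with the counting mechanism.

*Proof of Lemma 2.* Set
$$a=\frac{\zeta^2}{2\Lambda},\qquad S=\lceil4/a\rceil\lceil\log_2m\rceil,\qquad\eta_0=\eta\Big(\frac{\epsilon_0}{\sqrt{8S\ln(2/\delta_0)}},\frac{\delta_0}{2S}\Big), \tag{11}$$
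$$K_0=\frac1{\eta_0}\ln\frac{3H(H+1)S}{\beta_0},\qquad E=10K_0\lceil\log_2m\rceil+1. \tag{12}$$

The mechanism keeps public positive weights $w$ and $\nu$ on $\mathcal U$. Initially $w\equiv1$ and $\tilde n\equiv0$. Write $p(u)=w(u)|\{i:u_i=u\}|$, and regard $p$ and $\nu$ as measures. There are $\lceil\log_2m\rceil$ epochs, each consisting of $\lceil4/a\rceil$ sweeps. At the start of epoch $\ell=0,1,\dots$, the measure $\nu$ is reset to be uniform with total mass $m2^{-\ell}$.

A sweep starts with $V=\mathcal U$ and $W^+=W^-=\emptyset$. It repeatedly draws an option with probability proportional to $\exp(\eta_0\cdot\text{score})$. The option "stop" has score $K_0$. Each $h\in\mathcal H$ that meets $V$ gives two further options, with scores
$$(h,+):\ p(h\cap V)-e^{2\zeta}\nu(h\cap V),\qquad(h,-):\ e^{-2\zeta}\nu(h\cap V)-p(h\cap V).$$
Drawing $(h,\pm)$ moves $h\cap V$ from $V$ to $W^\pm$. A sweep therefore has at most $H+1$ draws. When it stops, the mechanism makes three updates:

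1. It adds $a\nu(h\cap V)$ to each $\tilde n(h)$.
2. It multiplies $w$ and $\nu$ by $1-a$ on $V$.
3. It multiplies $\nu$ by $e^{\pm\zeta}$ on $W^\pm$.

*Privacy.* Within a sweep, record $i$ contributes $\pm w(u_i)\in[-1,1]$ exactly to those options that would remove $u_i$ from $V$. Lemma 3 thus makes each sweep private with the parameters appearing in (11). By advanced composition [Dwork and Roth, 2014, Corollary 3.21], $S$ adaptively chosen mechanisms with these parameters are jointly $(\epsilon_0,\delta_0)$-private.

*Accuracy.* A draw selects a negative score with probability at most $2He^{-\eta_0K_0}$. It stops while some score exceeds $2K_0$ with probability at most $e^{-\eta_0K_0}$. With probability at least $1-\beta_0$, neither event ever occurs. Then, when any sweep stops,
$$p(W^+)\ge e^{2\zeta}\nu(W^+),\qquad\nu(W^-)\ge e^{2\zeta}p(W^-), \tag{13}$$
and, for all $h\in\mathcal H$,
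$$e^{-2\zeta}\nu(h\cap V)-2K_0\le p(h\cap V)\le e^{2\zeta}\nu(h\cap V)+2K_0. \tag{14}$$

Consider the potential
$$\Phi=\sum_{u\in\mathcal U}\Big(p(u)\ln\frac{p(u)}{\nu(u)}-p(u)+\nu(u)\Big),$$
whose terms are nonnegative. The updates multiply the terms in $V$ by $1-a$. By (13), they change the sum over $W^+$ by
$$-\zeta p(W^+)+(e^\zeta-1)\nu(W^+)\le-\zeta(1-e^{-\zeta})p(W^+)\le-\tfrac{\zeta^2}2p(W^+),$$
and the sum over $W^-$ by
$$\zeta p(W^-)-(1-e^{-\zeta})\nu(W^-)\le-\zeta(e^\zeta-1)p(W^-)\le-\tfrac{\zeta^2}2p(W^-).$$
The mass $p(\mathcal U)$ falls by $ap(V)$, and $a\Lambda=\zeta^2/2$. Hence each sweep decreases $\Phi+\Lambda p(\mathcal U)$ by at least $a\Lambda p(\mathcal U)$.

Suppose that epoch $\ell$ starts with $p(\mathcal U)\le\bar m:=m2^{-\ell}$. Then $\Phi\le\bar m\ln|\mathcal U|+\bar m$, so $\Phi+\Lambda p(\mathcal U)\le2\Lambda\bar m$. The epoch has at least $4/a$ sweeps and $p(\mathcal U)$ never increases. It therefore ends with $p(\mathcal U)\le\bar m/2$. By induction, the final mass is at most one.

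Finally,
$$n(h)=p_{\mathrm{final}}(h)+\sum_{\text{sweeps}}a\,p(h\cap V),\qquad\tilde n(h)=\sum_{\text{sweeps}}a\,\nu(h\cap V).$$
Summing (14) and using $aS\le5\lceil\log_2m\rceil$ gives (6). ∎

We now prove the theorem.

*Privacy.* Until Step 3 is triggered, the arms and the ends of the phases are determined by the outputs of the counting mechanism. Given those outputs, the record of each objective depends only on its own reward rule. The at most $J$ calls are jointly $(\epsilon/2,\delta/2)$-private by basic adaptive composition. The proof of Theorem 1 applies to Step 3 after any history, and contributes another $(\epsilon/2,\delta/2)$.

*Fairness.* Assume that (3) holds, that (6) holds in every phase, and that no vote in Step 3 fails. This has probability at least $1-2\beta$. By (6) and (8), every count in phase $j$ satisfies
$$n_j\le k_{j-1}\ \Longrightarrow\ \tilde n_j\le\tau_j\ \Longrightarrow\ n_j\le k_j. \tag{15}$$
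Also $k_j\le e^{1/J}(k_{j-1}+2E)$, so $k_J\le2eJE\le k^*$. The stated order of $k^*$ follows from (11) and (12). By (3) and the condition for ending a phase,
$$|x^\top(\hat\theta_i^{(j)}-\theta_i)|\le\omega_j\quad\text{for all }x\in\mathcal O_j,\ i\in[m]. \tag{16}$$

By (16), the count $n_j(x,x',l)$ includes every objective with $\theta_i^\top x\ge\theta_i^\top x'$. For $x\in\mathcal O^*_{k^*}$, it therefore exceeds $k_J$, and (15) shows that $x$ is never removed. If such an arm exists, Step 3 is never triggered and the cyclic order never skips that arm. This proves the second claim.

*Regret.* We claim that every arm of $\mathcal O_{j+1}$ has gap at most $4L\omega_j$. Take $x\in\mathcal O_j$ and suppose that some arm $x'$ satisfies
$$\theta_i^\top x'>\theta_i^\top x+4\omega_j\quad\text{for all }i.$$
It suffices to show that $x$ is removed in phase $j$.

If $x'\in\mathcal O_j$, then (16) gives $n_j(x,x',j)=0$, and $x$ is removed by (15).

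Otherwise $x'$ was removed in a phase $j'<j$. By (15), there are $x''$ and $l\le j'$ with $n_{j'}(x',x'',l)\le k_{j'}\le k_{j-1}$. For every $i$, inequality (16) gives
$$x^\top\hat\theta_i^{(j)}+\omega_j\le\theta_i^\top x+2\omega_j<\theta_i^\top x'\le x'^\top\hat\theta_i^{(j')}+\omega_{j'}.$$
Hence $n_j(x,x'',l)\le n_{j'}(x',x'',l)\le k_{j-1}$, and again $x$ is removed. This proves the claim.

In a block played in phase $j\le J$, every pulled arm thus has gap at most $8L\omega_j$. For $j=1$, this follows from the trivial bound $2LD$. The first arm $x_t$ of the block satisfies $b_t(x_t)>\omega_j$. After phase $J$, each gap is at most $4L\omega_J\le4LD/T$. The regret before Step 3 is therefore at most
$$8Lq\sum_{t\text{ first in its block}}b_t(x_t)+4LD\le8Lq\sqrt{\lceil T/q\rceil\gamma\Gamma}+4LD\le12L\sqrt{q\gamma\Gamma T}+4LD.$$
By the proof of Theorem 2, Step 3 adds at most $4L\sqrt{\gamma\Gamma T}+2LD$. ∎

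### 4.5 Proof of Theorem 5

We use fingerprinting codes [Tardos, 2008] in the formulation of Bun et al. [2014].

**Lemma 4.** *For $n\ge2$ and $\xi\in(0,1)$, there is a joint distribution of words $c_1,\dots,c_n\in\{0,1\}^\ell$, with $\ell=O(n^2\log(n/\xi))$, and a map $\mathrm{Tr}:\{0,1\}^\ell\to[n]\cup\{\perp\}$, with the following properties.*

1. *If a randomized algorithm computes $\hat c$ from all the words, the probability that $\hat c$ agrees with them in every column where they coincide and that $\mathrm{Tr}(\hat c)=\perp$ is at most $\xi$.*
2. *If a randomized algorithm computes $\hat c$ from the words other than $c_i$, then $\Pr(\mathrm{Tr}(\hat c)=i)\le\xi$.*

Take $n=\lfloor c'\sqrt{d/\ln d}\rfloor$, $\xi=1/(100n)$ and $r=\lceil1/\epsilon\rceil$. For a small constant $c'$ and large $d$, we have $n\ge2$, $\ell\le d-1$ and $nr\le m$. With $c=c'/3$, we also have $nr>k$. Pad the words with zeros to length $d-1$.

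Assign each word to $r$ objectives, and assign the zero word to the remaining objectives. An objective with word $w$ receives the coefficient vector $(2w-\mathbf 1,0)/\sqrt d$. The constant columns have two consequences.

- If all $n$ words have a one in column $j$, then $e_j$ is a best arm for $nr>k$ objectives. Hence $e_j\in\mathcal O_k^*$.
- If all have a zero, every objective prefers $e_d$ to $e_j$. The gap of $e_j$ is then at least $1/(6\sqrt d)$.

Suppose that a learner with the two properties exists. Run it, and set $\hat c^j=1$ exactly when $e_j$ is pulled at least $v$ times. With probability at least $1/2$, the word $\hat c$ agrees with every constant column. By the first part of Lemma 4, some $i$ satisfies
$$\Pr(\mathrm{Tr}(\hat c)=i)\ge\frac{1/2-\xi}n\ge\frac{0.49}n.$$

Now give the zero word to the $r$ objectives that held $c_i$. We have $r\epsilon\le2$ and $r\delta\le1/(100n)$. Applying (1) conditionally on the code shows that, in the modified instance,
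$$\Pr(\mathrm{Tr}(\hat c)=i)\ge\frac{0.49e^{-2}}n-\frac1{100n}>\xi.$$
The modified instance does not use $c_i$, so this contradicts the second part of Lemma 4. ∎

## 5 Conclusion and Future Work

We studied MOGLB when no single objective may noticeably affect the pulled arms. Under Assumptions 1 and 2, for $\delta\le1/(100m)$ and $d\le N\le\mathrm{poly}(d,T)$, we determined two thresholds up to logarithmic factors. The worst-case Pareto regret drops from linear in $T$ to $\tilde O(d\sqrt T)$ at about $d/\epsilon$ objectives. With that many objectives and a fixed arm set, fairness to the robust front $\mathcal O_k^*$ becomes possible at $k$ of about $\sqrt d/\epsilon$.

Several questions remain. For infinite arm sets, our bounds on the number of objectives range from $d/\epsilon$ to $\tilde O(d^2/\epsilon)$. For few arms, we match the rate of Lu et al. [2019] but do not reach the rate $\tilde O(\sqrt{dT})$ available without privacy. We also do not know whether the same thresholds hold for $\delta=0$, or whether the fairness guarantee can be attained in polynomial time.
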